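# Adversarial patrolling with missed detections: no algorithm can tell when to stand still

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patroller whose alarm system reports every attack, and nothing else, should wait at one vertex. Basilico, De Nittis and Gatti proved this for spatially uncertain alarms and gave a sufficient condition for it to survive a missed detection rate $\alpha$. We show that their condition cannot be completed to a decidable criterion. We consider one patroller, history-dependent strategies, no false positives, and the same rate at all targets. The *patrolling region* of an instance is the set of rates at which some strategy strictly beats standing still. Among sets bounded away from $1$, the patrolling regions are exactly the effectively open sets that omit $0$ and either contain or avoid some interval $(0,a)$. Undirected graphs with unit edges and signals pointing to at most two targets suffice. Thus the boundary of the region can be a Cantor set, and the rate at which it begins can be uncomputable. Moreover, no algorithm distinguishes instances where standing still is optimal at every rate from instances where it is suboptimal throughout $(0,0.99)$. These results concern exact optimality, and the gain from patrolling in our instances is small. Without spatial uncertainty, or with equal target values, the region is a finite union of intervals.

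*Keywords:* Security Games, Adversarial Patrolling, Missed Detections, Undecidability

## 1. Introduction

Security Games describe how a *Defender* should commit scarce resources against an *Attacker* who learns the commitment. In *Patrolling Security Games* the resource moves on a graph, and the Attacker may watch it indefinitely before striking [4]. Basilico, De Nittis and Gatti [1] added an alarm system that reports each attack but locates it only approximately. They proved that patrolling then becomes useless: it is optimal to choose one vertex and leave it only in answer to a signal.

### 1.1. Motivation scenario

Real sensors miss attacks. An operator therefore wants to know how large the missed detection rate $\alpha$ can be before the guard has to start moving. Let $g_1\le g_2$ be the Attacker's payoffs at the best and second best waiting vertices when $\alpha=0$. By [1, Section 5.1], standing still remains optimal whenever

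$$(1-\alpha)(1-g_1)>1-g_2. \tag{1}$$

That paper reports a tolerated rate of $0.5$ in a small example and about $0.3$ in a model of the Expo 2015 site. One might expect that every instance has a threshold separating waiting from patrolling, and that a refinement of (1) would find it. Both expectations fail.

### 1.2. Alarms and security games

The same authors studied missed detections in [2]. They proved that solving the game is PSPACE-hard, and they describe waiting as best at small rates and patrolling as best at large ones (see the summary in [3]). This is the strongest lower bound we know for the model. It leaves open whether optimality of standing still is decidable, and how it depends on $\alpha$.

### 1.3. Contributions

We determine all sets of rates, bounded away from $1$, on which patrolling can strictly beat standing still (Theorem 3). For every fixed $\alpha\in(0,1)$, we prove that exact optimality of standing still is undecidable. We also prove that the largest tolerated rate admits no nontrivial approximation, whatever the running time (Theorem 4).

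The main step is a construction in which signals shared by two targets impose prescribed linear inequalities on the law of the patroller's future moves (Theorem 2). It uses both spatial uncertainty and unequal target values. Both are necessary for Theorem 3 (Proposition 1).

### 1.4. Paper structure

Section 2 gives the model. Section 3 derives constraints satisfied by every patrolling region. Section 4 encodes sets of rates in systems of inequalities, and Section 5 turns these systems into games. Section 6 answers our questions, Section 7 discusses related works, and Section 8 concludes.

## 2. Problem statement

### 2.1. Game model

An *instance* $I$ consists of the following data, as in [1]:

- a connected undirected graph $G=(V,E)$ whose edges take one turn to traverse;
- targets $T\subseteq V$, with rational values $\pi(t)\in(0,1]$ and penetration times $d(t)\in\mathbb N^+$;
- a finite set of signals and, for each target $t$, a rational distribution $p(\cdot\mid t)$ over them.

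We write $T(s)=\{t:p(s\mid t)>0\}$. An attack on $t$ raises no signal with probability $\alpha$. Otherwise it immediately raises a signal drawn from $p(\cdot\mid t)$. There are no false positives.

A *patrol* is a random sequence $v_0,v_1,\dots$, with arbitrary law, in which consecutive vertices are equal or adjacent. The Defender follows it until a signal arrives. A *history* is a prefix $h=(v_0,\dots,v_n)$ of positive probability. Put

$$y_t(h)=\Pr[\,v_k=t\text{ for some }n\le k\le n+d(t)\mid h\,].$$

A walk *covers* $t$ if it reaches $t$ by time $d(t)$. A *response* at $v$ assigns to each signal a distribution over walks from $v$. Its *miss vector* $u$ gives, for each $t$, the probability of not covering $t$ when the signal is drawn from $p(\cdot\mid t)$. The miss vectors at $v$ form a computable rational polytope $U_v$.

A *strategy* $\sigma$ is a patrol together with a response at the last vertex of each history. The Attacker knows $\sigma$ and sees the history. The Defender therefore minimizes the *loss*

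$$g(\sigma,\alpha)=\sup_{h,t}\ \pi(t)\big[(1-\alpha)u_t(h)+\alpha(1-y_t(h))\big].$$

For $\alpha>0$ we put $\tau=\tau(\alpha)=(1-\alpha)/\alpha$. The payoff of an attack is then

$$\alpha\,\pi(t)\,[\tau u_t+1-y_t]. \tag{2}$$

A *placement* stays at one vertex and uses one response. Let $g^{\rm pl}(\alpha)$ be the least loss of a placement. For a fixed vertex $v$, finding the least loss is a linear program in the variables $(1-\alpha)u\in(1-\alpha)U_v$, with right-hand sides affine in $\alpha$. Hence $g^{\rm pl}$ is continuous and piecewise linear, with finitely many computable rational pieces.

**Definition 1.** The *patrolling region* and the *tolerance* of $I$ are

$$O(I)=\{\alpha\in[0,1]: g(\sigma,\alpha)<g^{\rm pl}(\alpha)\text{ for some }\sigma\},\qquad \alpha^*(I)=\inf\big(O(I)\cup\{1\}\big).$$

Standing still is *optimal* at $\alpha$ if $\alpha\notin O(I)$.

### 2.2. The computational questions

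**Definition 2 (STAND-STILL($\alpha$)).** For fixed $\alpha$, this is the following decision problem.

INSTANCE: an instance $I$.

QUESTION: is standing still optimal at $\alpha$?

**Question 1.** Which sets are patrolling regions?

**Question 2.** Is STAND-STILL($\alpha$) decidable?

**Question 3.** How well can an algorithm estimate the tolerance?

A subset of $[0,1]$ is *effectively open* if it is the intersection of $[0,1]$ with the union of a computably enumerable family of open intervals with rational endpoints. Such a set is presented by a machine enumerating the intervals.

## 3. Constraints on the patrolling region

Section 3.1 treats arbitrary instances, and Section 3.2 treats two classes with simple regions.

### 3.1. Arbitrary instances

**Theorem 1.** *For every instance, $O=O(I)$ has the following properties:*

*(i) $O$ is effectively open;*

*(ii) $0\notin O$, and some interval $(0,a)$ with $a>0$ is contained in $O$ or disjoint from $O$.*

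*A machine presenting $O$ can be computed from $I$.*

*Proof. Property (i).* We adapt the finite-memory approximation of [5]. Call a strategy *finite* if it is given by finitely many states, one of them initial, as follows. Each state specifies a vertex, a response and a distribution of the next vertex. The state and the next vertex determine the next state.

The loss of a finite strategy is the maximum of finitely many affine functions of $\alpha$. If its data are rational, we can compute the finitely many relatively open rational intervals on which it beats $g^{\rm pl}$. It remains to show that such strategies witness every $\alpha\in O$.

Let $g(\sigma,\alpha)<g^{\rm pl}(\alpha)$, let $\hat d=\max_t d(t)$, and let $\epsilon>0$. Laws of the next $\hat d$ vertices lie in a finite-dimensional simplex. We can therefore assign to each history $h$ a representative $[h]$, from a finite set of histories, with the same last vertex and with a law within total variation distance $\epsilon$.

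Use the representatives as states. In state $h$, respond and draw the next vertex $v$ as $\sigma$ does at $h$, and then enter state $[hv]$. By induction on $k\le\hat d$, the law of the next $k$ vertices from state $h$ is within $k\epsilon$ of its law under $\sigma$. Indeed, the first steps agree, replacing $hv$ by $[hv]$ costs $\epsilon$, and the remaining steps cost $(k-1)\epsilon$.

The loss thus grows by at most $\hat d\epsilon$. Take $\epsilon$ small and round the data to nearby rationals, preserving supports.

*Property (ii).* At $\alpha=0$, a strategy is no better than the placement using one of its initial vertices and its response there. This is the stand-still theorem of [1].

For small $\alpha$, write $g^{\rm pl}(\alpha)=(1-\alpha)\gamma_0+\alpha\gamma_1$. For a distribution $\mu$ on $T$, put

$$\varphi_v(\mu)=\min_{u\in U_v}\sum_t\mu_t\pi(t)u_t .$$

The function $\varphi_v$ is affine on each of finitely many polytopes covering the simplex. Let $M_v$ be the set of their vertices. By (2) and the minimax theorem, a small positive $\alpha$ belongs to $O$ exactly when some patrol and some $\epsilon\in(0,1]$ satisfy

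$$\tau\big(\varphi_v(\mu)-\gamma_0\big)+\sum_t\mu_t\pi(t)\big(1-y_t(h)\big)\le\gamma_1-\epsilon$$

for every history $h$, with last vertex $v$, and every $\mu\in M_v$.

The sum lies in $[0,1]$. For all sufficiently large $\tau$, the inequalities with $\varphi_v(\mu)>\gamma_0$ always fail and those with $\varphi_v(\mu)<\gamma_0$ always hold. The others do not involve $\tau$. So membership in $O$ is constant for small positive $\alpha$. ∎

### 3.2. Special instances

**Proposition 1.** *(a) If all targets have equal value, then $\alpha\in O(I)$ and $\alpha\le\alpha'<1$ imply $\alpha'\in O(I)$.*

*(b) If $|T(s)|=1$ for every signal, then $O(I)$ is a finite union of intervals.*

*Proof.* (a) With one target the region is empty. Otherwise scale the values to $1$, so that $g^{\rm pl}(\alpha)=(1-\alpha)g^{\rm pl}(0)+\alpha$. For $0<\alpha<1$, a payoff minus $g^{\rm pl}(\alpha)$ equals

$$(1-\alpha)\big[u_t-g^{\rm pl}(0)-y_t/\tau\big].$$

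For a fixed strategy, the bracket is nonincreasing in $\alpha$.

(b) The best response goes directly to the signalled target. For nonempty $W\subseteq V$, let $m_W$ be the largest value of a target that cannot be covered from some vertex of $W$, or $0$ if there is none. Let $\gamma_W$ be the infimum of $\sup_{h,t}\pi(t)(1-y_t(h))$ over patrols inside $W$. Then

$$\inf_\sigma g(\sigma,\alpha)=\min_W\max\{m_W,\alpha\gamma_W\}.$$

Both this function and $g^{\rm pl}$ have finitely many linear pieces. ∎

## 4. Test systems

We now leave graphs aside and encode sets of rates in inequalities on a random sequence $X_0,X_1,\dots$. Write $\mathbb E_n$ for expectation conditional on $X_0,\dots,X_n$.

**Definition 3.** A *test system* consists of a finite alphabet $\Sigma$ and functions $F_j:\Sigma^3\to\mathbb Q$ and $c_j:\Sigma\to\mathbb Q$ for $0\le j<J$, where $J\ge1$. It is *feasible at* $\tau>0$ if there are a $\Sigma$-valued process and an $\epsilon>0$ such that, almost surely,

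$$\mathbb E_nF_j(X_n,X_{n+1},X_{n+2})\ge c_j(X_n)\tau+\epsilon\qquad\text{for all }n,j. \tag{3}$$

### 4.1. Encoding an open set in an automaton

We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [8]. There are absolute constants $k,e$ such that, from a machine enumerating $R\subseteq\mathbb N^2$, one can compute an integer polynomial $P(x_1,\dots,x_k)$ of degree at most $e$ with

$$R=\{(x_1,x_2):x\in\mathbb N^k,\ P(x)=0\}.$$

The next lemma adds a real parameter to a known encoding of Diophantine equations in probabilistic automata [9–12]. For a word $w=i_1\cdots i_r$, possibly empty, write $A_w=A_{i_1}\cdots A_{i_r}$.

**Lemma 1.** *From an effectively open $\Theta\subseteq(0,1)$ one can compute rational row-stochastic $m\times m$ matrices $A_1,\dots,A_k$, a rational probability row vector $\nu$, and rational $f_0,f_1,f_2\in[\frac14,\frac34]^m$ with the following property. Put*

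$$f(\theta)=(1-\theta)^2f_0+2\theta(1-\theta)f_1+\theta^2f_2 .$$

*Then $\theta\in(0,1)$ belongs to $\Theta$ if and only if $\nu A_wf(\theta)>\frac12$ for some word $w$. The numbers $k$ and $m$ are absolute constants.*

*Proof.* Let $R$ consist of the pairs with $x_2\ge1$ for which $\big(\frac{x_1-1}{x_2},\frac{x_1+1}{x_2}\big)$ lies inside an enumerated interval. Take $P$ as above and put

$$Q_\theta(x)=1-(x_2\theta-x_1)^2-P(x)^2 .$$

Since $P$ is integer-valued, $\theta\in\Theta$ exactly when $Q_\theta(x)>0$ for some $x\in\mathbb N^k$.

Work in the monomial basis of the polynomials in $x$ of degree at most $2e$, and let $m$ be twice the dimension of this space. Let $B_i$ be the matrix of the substitution $x_i\mapsto x_i+1$, let $\ell$ be evaluation at the origin, and let $q(\theta)$ be the coefficient vector of $Q_\theta$. Then $\ell B_wq(\theta)=Q_\theta(x(w))$, where $x(w)$ counts the occurrences of each letter in $w$.

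For a small rational $\lambda>0$, define

$$A_i=\frac{\mathbf 1\mathbf 1^{\top}}m+\lambda\begin{pmatrix}B_i&-B_i\\-B_i&B_i\end{pmatrix},\qquad \nu=\frac{\mathbf 1^{\top}}m+\lambda(\ell,-\ell),\qquad f(\theta)=\frac{\mathbf 1}2+\lambda\begin{pmatrix}q(\theta)\\-q(\theta)\end{pmatrix}.$$

The $A_i$ and $\nu$ are stochastic. As $q$ is quadratic in $\theta$, the vector $f$ has the required form. Finally, $A_i$ maps $\frac12\mathbf 1+(z,-z)$ to $\frac12\mathbf 1+2\lambda(B_iz,-B_iz)$, so

$$\nu A_wf(\theta)=\tfrac12+\lambda(2\lambda)^{|w|+1}Q_\theta(x(w)).\qquad ∎$$

### 4.2. Encoding the automaton in tests

**Lemma 2.** *Let $\Theta\subseteq(0,1)$ be effectively open.*

*(a) Given a rational $\tau_0>0$ and $\tau_1\in\mathbb Q_{>0}\cup\{\infty\}$, one can compute a test system that is feasible at $\tau$ exactly when $\tau/\tau_0\in\Theta$ or $\tau>\tau_1$.*

*(b) One can compute a test system that is feasible at every $\tau$ if $\frac12\in\Theta$, and at no $\tau$ otherwise.*

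*In both cases $\Sigma$ and $J$ do not depend on the input.*

*Proof.* We prove (a) with $\theta=\tau/\tau_0$. For (b), use the same proof with the constant $\theta=\frac12$ and $\tau_1=\infty$.

*Construction.* Take the data of Lemma 1. A symbol $X_n$ consists of a *mode* in $\{1,\dots,k,\#,\star\}$, a vector $Z_n\in\{0,1\}^m$, and two bits $H_n,K_n$. Put $z_n=\mathbb E_nZ_{n+1}$, so that $\mathbb E_nz_{n+1}=\mathbb E_nZ_{n+2}$. Write $x\prec x'$ for $x+\epsilon\le x'$, coordinatewise for vectors. The tests depend on the mode of $X_n$.

- In mode $\star$, require $\tau_1\prec\tau$. If $\tau_1=\infty$, use the impossible test $0\prec0$.
- In every other mode, require $\mathbb E_nH_{n+1}\prec\theta$ and $\mathbb E_nK_{n+1}\prec1-\theta$.
- In mode $i\in\{1,\dots,k\}$, also require $z_n\prec A_i\,\mathbb E_nz_{n+1}$.
- In mode $\#$, also require $\frac12\prec\nu\,\mathbb E_nz_{n+1}$ and

$$z_n\prec\mathbb E_n\big[K_{n+1}K_{n+2}f_0+2H_{n+1}K_{n+2}f_1+H_{n+1}H_{n+2}f_2\big]. \tag{4}$$

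Each scalar test has the form (3). Padding with $0\prec1$ gives $J=m+3$ tests per symbol. If $\tau>\tau_1$, a constant process in mode $\star$ passes them. Assume from now on that $\tau\le\tau_1$.

*If.* Let $\theta\in\Theta$, and choose $w=i_1\cdots i_r$ with $\nu A_wf(\theta)>\frac12$. Let the modes cycle through $\#,i_1,\dots,i_r$. For a small $\zeta>0$, prescribe

$$z_n=\begin{cases}f(\theta)-\zeta\mathbf 1&\text{in mode }\#,\\ A_{i_s}\cdots A_{i_r}f(\theta)-(r-s+2)\zeta\mathbf 1&\text{at the }s\text{-th letter of }w.\end{cases}$$

These vectors lie in $[0,1]^m$. Draw all bits independently, giving $Z_{n+1}$ mean $z_n$, $H_n$ mean $(1-\zeta/2)\theta$, and $K_n$ mean $(1-\zeta/2)(1-\theta)$.

The tests on $H$ and $K$ have a fixed positive margin, and the letter tests have margin $\zeta$. The right side of (4) is $(1-\zeta/2)^2f(\theta)\ge f(\theta)-\frac34\zeta\mathbf 1$. In mode $\#$ we also have $\nu z_{n+1}=\nu A_wf(\theta)-(r+1)\zeta>\frac12$. So the system is feasible.

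*Only if.* Suppose a process passes all tests. Mode $\star$ never occurs, so the tests on $H$ and $K$ always apply and give $0<\theta<1$. Applying them at times $n+1$ and $n$ in (4) gives $z_n\le f(\theta)$ in mode $\#$.

Fix $n$, and let $n'\ge n$ be the first time in mode $\#$, possibly infinite. For $n\le s\le n'$, let $w_s$ be the word of modes at times $n,\dots,s-1$, and put $Y_s=\nu A_{w_s}z_s\in[0,1]$. Keep $Y_s$ constant after $n'$.

Since $\nu A_{w_s}$ is a probability vector, the letter tests give $\mathbb E_sY_{s+1}\ge Y_s+\epsilon$ on $\{s<n'\}$. Hence $\mathbb E_n[n'-n]\le1/\epsilon$, and $n'$ is almost surely finite. By bounded convergence,

$$\nu z_n\le\mathbb E_nY_{n'}\le\sup_w\nu A_wf(\theta).$$

This holds for every $n$. At a time $n$ in mode $\#$ we obtain

$$\tfrac12+\epsilon\le\mathbb E_n[\nu z_{n+1}]\le\sup_w\nu A_wf(\theta),$$

so $\theta\in\Theta$. ∎

## 5. From test systems to alarm systems

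This section proves the following theorem.

**Theorem 2.** *From a test system and a rational $\bar\alpha\in(0,1)$ one can compute an instance $I$, with $|T(s)|\le2$ for all signals, such that*

$$O(I)=\{\alpha\in(0,\bar\alpha):\text{the system is feasible at }\tau(\alpha)\}.$$

*The graph, the targets, the penetration times and the sets $T(s)$ depend only on $|\Sigma|$, $J$ and $\bar\alpha$.*

The idea is that a target which the patrol is likely to visit needs less attention when a signal arrives. If it shares that signal with a remote target, the response can go to the remote target more often. Protecting the remote target then requires a weighted sum of patrol probabilities to exceed a threshold.

Section 5.1 rewrites the tests as such sums, Section 5.2 builds the alarm system, and Section 5.3 analyses it. Throughout, put

$$\bar\tau=\tau(\bar\alpha),\quad D=2J,\quad C=2|\Sigma|^3,\quad \delta=\frac1{2C},\quad N=\Big\lceil\frac{2C}{\bar\tau}\Big\rceil,\quad L=1+\max_{j}\|F_j\|_\infty .$$

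### 5.1. The core graph

For each *layer* $i\in\mathbb Z_{5J}$, *triple* $x\in\Sigma^3$ and *flag* in $\{0,1\}$, create a *class* of $N$ vertices. Each layer has $C$ classes. Join a vertex with layer $i$ and triple $x$ to a vertex with layer $i+1$ and triple $x'$ when

- $J\nmid i+1$ and $x'=x$, or
- $J\mid i+1$ and $(x_1',x_2')=(x_2,x_3)$.

Edges are undirected. A move from layer $i$ to layer $i+1$ is *forward*. Add an isolated vertex $v^*$ as a class of its own. All these vertices form the *core*.

Since $5J>2D$, a walk in the core starting in layer $i$ can reach layer $i+D$ within $D$ turns only by making $D$ forward moves.

A *row* $\varrho$ consists of a support $T_\varrho$ in the core, positive weights $w_t$ for $t\in T_\varrho$, and rationals $b,c$. A class with layer $i$ and triple $x$ *owns* two rows. With $j=i\bmod J$, they are as follows.

- Its *main row* is supported on the flag-$0$ vertices of layer $i+D$. A vertex with triple $x'$ has weight $L+F_j(x')$. Here $b=L$ and $c=c_j(x_3)$.
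- Its *guard row* is supported on the flag-$1$ vertices of layer $i+D$. All weights are $1$, and $b=c=0$.

The class $\{v^*\}$ owns one row, with empty support and $b=c=0$. Rows with the same owner have disjoint supports. Every core vertex other than $v^*$ lies in exactly $C$ supports.

A row is *active* when the patroller is in the class that owns it. A patrol *meets the rows* at $\tau$ if it stays in the core and, for some $\epsilon>0$,

$$\sum_{t\in T_\varrho}w_ty_t(h)\ge b+c\tau+\epsilon \tag{5}$$

for every history $h$ and every active row $\varrho$. No placement meets the rows, because of the guard rows and the row of $v^*$.

**Lemma 3.** *The test system is feasible at $\tau$ if and only if some patrol meets the rows at $\tau$. In that case the patrol can be chosen with $y_t(h)\le1/N$ on the supports of active rows.*

*Proof. Only if.* Take a process satisfying (3), and fix dummy symbols $X_{-2},X_{-1}$. At time $nJ+j$, where $0\le j<J$, occupy layer $nJ+j \bmod 5J$ with triple $(X_{n-2},X_{n-1},X_n)$. Independently at each turn, choose flag $1$ with probability $\gamma$ and choose a uniform vertex of the resulting class.

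After $D$ more turns the triple is $(X_n,X_{n+1},X_{n+2})$. The main sum is therefore $(1-\gamma)(L+\mathbb E_nF_j)$, and the guard sum is $\gamma$. For small $\gamma>0$, both satisfy (5) with a uniform margin. The uniform choice of vertex gives $y_t\le1/N$.

*If.* A patrol meeting the rows never visits $v^*$. By the guard rows, a forward move has positive probability after every history. Define a new patrol by conditioning each move on being forward.

Its histories are histories of the original patrol, and each forward continuation is at least as likely as before. For $t$ in an active support, $y_t(h)$ is the probability of making $D$ forward moves and ending at $t$. This probability has not decreased, so (5) still holds.

Restart time after any history that ends in layer $0$. Let $X_n$ be the last symbol of the triple at time $nJ$. The triple at time $nJ+j+D$ is $(X_n,X_{n+1},X_{n+2})$. Since $L+F_j>0$, dropping the flag restriction in the main row gives

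$$\mathbb E\big[L+F_j(X_n,X_{n+1},X_{n+2})\mid v_0,\dots,v_{nJ+j}\big]\ge L+c_j(X_n)\tau+\epsilon .$$

This history determines $X_0,\dots,X_n$. Taking $\mathbb E_n$ gives (3). ∎

### 5.2. The alarm system

*Graph.* We add the following vertices to the core:

- a *corridor*, which is a path of $D$ non-target vertices;
- for each row $\varrho$, a *gate* $e_\varrho$, adjacent to the first corridor vertex and to all core vertices outside the class owning $\varrho$;
- for each row $\varrho$, a *remote target* $r_\varrho$, adjacent only to the last corridor vertex;
- two *sentinels*, each adjacent exactly to the core vertices.

*Targets.* Put $\pi_0=1/(1+\delta\bar\tau)$, and let $\eta>0$ be a small rational chosen below.

| Target | Value | Penetration time |
|---|---|---|
| core vertex other than $v^*$ | $\pi_0$ | $D$ |
| gate $e_\varrho$ | $\pi_0$ | $3$ |
| remote target $r_\varrho$ | $\pi_0/(1-\eta Cb)$ | $D+2$ |
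| sentinel | $1$ | $1$ |

*Signals.* For a row $\varrho$, put $W_\varrho=\sum_{t\in T_\varrho}w_t$ and

$$p_\varrho=\frac{1-\eta Cb}{C}+2\eta Cc-\eta W_\varrho . \tag{6}$$

For each $t\in T_\varrho$, create a signal $s_{\varrho,t}$, raised by $t$ with probability $1/C$ and by $r_\varrho$ with probability $\eta w_t$. Create also a signal $s_\varrho$, raised by $e_\varrho$ with probability $1/C$ and by $r_\varrho$ with probability $p_\varrho$. Any remaining probability of a target goes to a private signal of that target.

Choose $\eta$ so that every row satisfies $p_\varrho>0$, $p_\varrho+\eta W_\varrho<1$, $\pi_0<1-\eta Cb$, and

$$1+\bar\tau\eta W_\varrho<(1-\eta Cb)(1+\delta\bar\tau),\qquad \eta W_\varrho<(1-\eta Cb)\delta . \tag{7}$$

All these inequalities hold at $\eta=0$, so a suitable positive $\eta$ can be found by repeated halving.

*Available responses.* Each target can be covered from each core vertex. Sentinels take one turn, core vertices take at most two via a sentinel, and gates take at most three via the first corridor vertex. A remote target is at distance exactly $D+2$.

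A walk covering $r_\varrho$ must therefore enter an adjacent gate and run straight along the corridor. If $\varrho$ is inactive, it can cover $e_\varrho$ on the way. If $\varrho$ is active, it covers neither $e_\varrho$ nor any $t\in T_\varrho$.

The *default response* answers every signal except those of active rows. It covers the target of a private signal. For an inactive row, it covers both targets of $s_\varrho$, and it covers $t$ upon $s_{\varrho,t}$. The remote target of an inactive row then has miss probability at most $\eta W_\varrho$.

### 5.3. Analysis

Define the benchmark loss

$$\bar g(\alpha)=\alpha\pi_0(1+\delta\tau)=\pi_0\big(\alpha+(1-\alpha)\delta\big).$$

For $0<\alpha<\bar\alpha$ we have $\alpha<\bar g(\alpha)<1$, and $\bar g(\bar\alpha)=\bar\alpha$.

**Lemma 4.** *Let $0<\alpha<\bar\alpha$.*

*(a) If a strategy has loss below $\bar g(\alpha)$, its patrol meets the rows.*

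*(b) If a patrol meets the rows and has $y_t\le1/N$ on active supports, suitable responses give it loss below $\bar g(\alpha)$.*

*Proof. Basic inequality.* Consider a patrol inside the core, a history, and an active row $\varrho$. Write $e=e_\varrho$ and $r=r_\varrho$. Let $\xi_t$ and $\xi_e$ be the probabilities of covering $r$ upon $s_{\varrho,t}$ and $s_\varrho$, respectively. The two targets of each such signal cannot both be covered, so

$$u_t\ge\frac{\xi_t}C,\qquad u_e\ge\frac{\xi_e}C,\qquad u_r\ge\eta\sum_tw_t(1-\xi_t)+p_\varrho(1-\xi_e).$$

Here and below, sums range over $T_\varrho$. Consequently,

$$u_r+\eta C\sum_tw_tu_t+Cp_\varrho u_e\ \ge\ \eta W_\varrho+p_\varrho . \tag{8}$$

For a target $x$, let $\Delta_x$ be the difference between $\bar g(\alpha)$ and the payoff of attacking $x$, divided by $\alpha\pi(x)$. Since $y_e=y_r=0$, formula (2) gives

$$\Delta_t=\delta\tau+y_t-\tau u_t,\qquad \Delta_e=\delta\tau-\tau u_e,\qquad \Delta_r=(1-\eta Cb)(1+\delta\tau)-1-\tau u_r .$$

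Using (8), then $C\delta=\frac12$ and (6), we obtain

$$\begin{aligned}\Delta_r+\eta C\sum_tw_t\Delta_t+Cp_\varrho\Delta_e&\le\eta C\Big(\sum_tw_ty_t-b\Big)+\tau\Big[(1-\eta Cb)\delta-\frac{\eta W_\varrho+p_\varrho}2\Big]\\&=\eta C\Big(\sum_tw_ty_t-b-c\tau\Big).\end{aligned} \tag{9}$$

Equality holds in (9) whenever it holds in (8).

*Part (a).* From a vertex outside the core, some sentinel cannot be covered, and attacking it pays $1$. So the patrol stays in the core. If the loss is $\bar g(\alpha)-\epsilon_0$, then every $\Delta_x$ is at least $\epsilon_0$. Hence (9) gives (5) with $\epsilon=\epsilon_0/(\eta C)$.

*Part (b).* Use the default response where it is defined. Upon a signal of an active row, cover the remote target with probability

$$\xi_t=\frac12+\frac{Cy_t(h)}\tau-\zeta\qquad\text{or}\qquad\xi_e=\frac12-\zeta,$$

respectively, and otherwise cover the other target. For $0<\zeta\le\frac12$ these are probabilities, because $Cy_t/\tau\le C/(N\bar\tau)\le\frac12$.

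Active supports are disjoint, so $u_t=\xi_t/C$, $u_e=\xi_e/C$, and equality holds in (8). We get $\Delta_t=\Delta_e=\tau\zeta/C$. By (9) and (5),

$$\Delta_r\ge\eta C\epsilon-\tau\zeta(\eta W_\varrho+p_\varrho),$$

which is positive for small $\zeta$.

The remote target of an inactive row pays at most $\alpha\pi_0(1+\tau\eta W_\varrho)/(1-\eta Cb)$. By (7), this is below $\bar g(\alpha)$ for all $\tau\ge\bar\tau$. Every remaining target has miss probability $0$ and pays at most $\alpha$. All these margins are independent of the history, so the loss is below $\bar g(\alpha)$. ∎

*Proof of Theorem 2.* Consider the placement at $v^*$ with the default response and with $\xi_e=\frac12$ for its active row. The two targets of that row pay exactly $\bar g(\alpha)$. For $0<\alpha\le\bar\alpha$, the last paragraph of the previous proof shows that no other target pays more.

*Rates $0<\alpha<\bar\alpha$.* No placement meets the rows, so Lemma 4(a) gives $g^{\rm pl}(\alpha)=\bar g(\alpha)$. By Lemmas 3 and 4, $\alpha\in O(I)$ exactly when the system is feasible at $\tau(\alpha)$.

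*Rates $\alpha\ge\bar\alpha$.* For the placement above, each payoff divided by $\alpha$ is at most $1$ at $\bar\alpha$. By (2), this ratio is nonincreasing in $\alpha$. So the placement loses at most $\alpha$.

Every strategy loses at least $\alpha$. If it leaves the core it loses $1$, and otherwise its patrol never visits a sentinel. Thus $\alpha\notin O(I)$.

Finally, $0\notin O(I)$ by Theorem 1. The functions $F_j$ and $c_j$ affect only target values and the sizes of positive signal probabilities. This proves the last assertion of the theorem. ∎

## 6. Patrolling game

Section 6.1 answers Question 1 for sets bounded away from $1$. Section 6.2 answers Questions 2 and 3.

### 6.1. Stand still

**Theorem 3.** *Let $\bar\alpha\in(0,1)$ be rational. A set $O\subseteq[0,\bar\alpha)$ is the patrolling region of an instance if and only if*

*(i) $O$ is effectively open, and*

*(ii) $0\notin O$, and some interval $(0,a)$ with $a>0$ is contained in $O$ or disjoint from $O$.*

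*All these sets are realized on one graph depending only on $\bar\alpha$, with fixed targets, penetration times and sets $T(s)$ of size at most two.*

*Proof.* Necessity is Theorem 1. For sufficiency, take $a\in(0,1)$ rational and put

$$\tau_0=\tau(a)+1,\qquad \Theta=\{\tau(\alpha)/\tau_0:\alpha\in O\}\cap(0,1).$$

The set $\Theta$ is effectively open. Put $\tau_1=\tau(a)$ if $(0,a)\subseteq O$, and $\tau_1=\infty$ otherwise. The system of Lemma 2(a) is then feasible exactly on $\{\tau(\alpha):\alpha\in O\}$. Apply Theorem 2. ∎

**Example 1.** Let $K$ be the middle-thirds Cantor set built on $[\frac14,\frac12]$. Its gaps can be enumerated. So there is an instance in which standing still is optimal exactly on $[0,\frac14]\cup K\cup[\frac12,1]$. As the sensors deteriorate, the answer to whether the guard should move changes infinitely often.

**Example 2.** Let $H\subseteq\mathbb N^+$ be the halting set and put $\beta=\frac12-\sum_{n\in H}4^{-n-1}$. This uncomputable number is the limit of a computable nonincreasing sequence of rationals. Hence $(\beta,\frac34)$ is effectively open, and a single instance with rational data has tolerance $\beta$.

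### 6.2. Computing the tolerance

**Theorem 4.** *Fix a rational $\bar\alpha\in(0,1)$. From a Turing machine one can compute an instance $I$, on a fixed graph and with $|T(s)|\le2$, such that $O(I)=(0,\bar\alpha)$ if the machine halts and $O(I)=\emptyset$ otherwise. Consequently:*

*(a) STAND-STILL($\alpha$) is undecidable for every fixed $\alpha\in(0,1)$, and it is $\Pi^0_1$-complete when $\alpha$ is rational.*

*(b) No algorithm approximates the tolerance of every instance with additive error less than $\frac12$.*

*(c) Every algorithm that always returns a rational lower bound in $[0,\alpha^*(I)]$ returns $0$ on some instance in which standing still is optimal at every rate.*

*Proof.* Let $\Theta=(0,1)$ if the machine halts, and $\Theta=\emptyset$ otherwise. Simulating the machine gives a presentation of $\Theta$. Apply Lemma 2(b) and Theorem 2.

For (a), choose $\bar\alpha>\alpha$. Membership in $\Pi^0_1$ for rational $\alpha$ follows from Theorem 1. The tolerance is $0$ if the machine halts and $1$ otherwise, so an algorithm contradicting (b) or (c) would decide the halting problem. ∎

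**Remark 1.** Condition (1) certifies a positive tolerance only when the best waiting vertex at $\alpha=0$ is unique. Even under that promise, tolerance $a$ cannot be distinguished from tolerance $1$, for any fixed rational $a\in(0,1)$.

To prove this, choose $\bar\alpha>a$. Use the construction of Theorem 3 with $O=(a,\bar\alpha)$ if the machine halts and $O=\emptyset$ otherwise. Before building the alarm system, add a second isolated core class $\{v^\circ\}$. It owns one row, with empty support, $b=\tau(a)$ and $c=-1$.

Lemma 4 is unaffected. The new row can be met only when $\alpha<a$, so nothing changes for $\alpha\ge a$. For $0<\alpha<a$, a strategy with loss below $\bar g(\alpha)$ must stay at $v^\circ$, so a placement is optimal. The region is therefore still $O$.

At $\alpha=0$, apply (8) to a guard row or to the row of $v^*$. The coefficients on its left side sum to $2$, and its right side is $2\delta$. Hence every core vertex other than $v^\circ$ loses at least $\pi_0\delta$, while vertices outside the core lose $1$. At $v^\circ$, taking $\xi_e$ slightly below $\frac12$ gives loss below $\pi_0\delta$, by (6) and (7). So $v^\circ$ is the unique best vertex.

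### 6.3. Summary of results

| Instances | Patrolling region | STAND-STILL($\alpha$), $0<\alpha<1$ |
|---|---|---|
| equal target values | an interval | not settled here |
| one target per signal | a finite union of intervals | not settled here |
| at most two targets per signal | can be any set bounded away from $1$ that satisfies (i) and (ii) | undecidable |

## 7. Related works

Without alarms, deciding whether all attacks can be intercepted with certainty is PSPACE-complete [6]. Brázdil et al. [5] compute nearly optimal finite-memory patrols. The proof of Theorem 1(i) uses their idea of approximating short-term behaviour.

Bordais et al. [7] prove undecidability of strategy synthesis in Markov decision processes under linear inequalities on bounded-horizon probabilities. Test systems are specifications of a similar kind, with a uniform strict margin and a real parameter. In [7] the inequalities are part of the input. Here they must arise from the Attacker's payoffs on an undirected graph, and the benchmark must be the best placement in the same game.

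Lemma 1 combines the representation of polynomials by weighted automata [10] with Turakainen's normalization [9], following [11] (see also [12]). Reductions from probabilistic automata to planning appear in [13]. Examples 1 and 2 are in the spirit of the uncomputable phase diagrams and transition points constructed for quantum spin systems in [14, 15].

## 8. Conclusions and future research

With a faultless alarm, the best strategy is found by solving finitely many linear programs [1]. At any missed detection rate strictly between $0$ and $1$, even exact optimality of the best placement is undecidable. Condition (1) can be sharpened on particular instances, but no algorithm can bring it close to the true tolerance on all of them.

Our graphs are enormous, and patrolling gains at most $\bar g(\alpha)-\alpha\le\delta$ in them. The results therefore do not rule out algorithms for nearly optimal strategies. We have also not characterized the regions that accumulate at $\alpha=1$, since our class size $N$ grows as $\bar\alpha\to1$. Finally, it remains open whether STAND-STILL($\alpha$) is decidable on lines, cycles or trees.
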